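# Tight Query Bounds for Reverse Engineering Learned Classifiers Without a Hypothesis Class

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

General guarantees for reverse engineering a classifier typically assume that it is close to a learnable hypothesis class. We show that the size of its training set is enough. Consider any binary classification procedure, possibly randomized and stateful, that is trained on $m$ random examples and has error at most $\epsilon$. The attacker knows the procedure but not its data or random coins, can draw unlabeled inputs, and has unlimited computation. We prove that $N\ge 2m$ random queries yield a classifier whose expected error exceeds the defender's by at most

$$O\left(\sqrt{\frac{\epsilon\, mH(\epsilon)}{N}}+\frac{mH(\epsilon)}{N}\right),$$

where $H$ is the binary entropy. When $m\epsilon$ is at least a large constant times $\log N$, this bound is tight in the worst case, even for adaptive queries. For fixed $\epsilon<1/2$, we also find the exact worst-case threshold at which an attacker can beat random guessing by a constant. It is $1/(1-H_2(\epsilon))$ queries per training label, where $H_2$ is entropy in bits. Finally, for efficient defenders and efficiently samplable tasks, the upper bound can be met on average in polynomial time (infinitely often, up to a vanishing term) if and only if one-way functions do not exist.

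**Categories and Subject Descriptors:** I.2.6 [**Artificial Intelligence**]: Learning

**Keywords:** Adversarial classification, model extraction, randomized defense

## 1. INTRODUCTION

A deployed classifier reveals something about itself with every answer. An adversary who collects enough answers can build a substitute, either to prepare an evasion attack [11, 13] or to obtain the model without paying for its training data [15, 2, 9]. Defenders respond by perturbing answers, switching among classifiers, and monitoring queries. How much can such measures achieve?

Vorobeychik and Li [16] proposed a general principle: a classifier that the defender can learn, the attacker can reverse engineer. They proved it for classifiers from an efficiently learnable hypothesis class. For a random choice among several such classifiers, each with error at most $\epsilon$, they showed that the attacker's disagreement with the defender can be brought to $2\epsilon$. Recently, Ghazi, Manurangsi, and Steinke [4] treated arbitrary stateful servers whose answers are within $\epsilon$ of a target from a class of VC dimension $d$. Their attacker gets within $2\epsilon+O(\sqrt{d/N})$ of that target using $N$ queries.

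In both results the attacker fits a hypothesis class, and the fact that the defender *learned* its classifier is not otherwise used. This leaves out the situations in which the principle would say the most. A nearest neighbor rule or a large neural network can be accurate on a task for which no class of useful size is known. Nor can the attacker simply rerun the defender's learning algorithm on the answers, since a few deliberate mistakes may ruin that algorithm.

We prove the principle for every defender and every task, and determine its cost in queries. In place of a hypothesis class, we assume that the attacker knows the defender's procedure (which the attacker in [4] need not know), while the training data and coins remain secret. Our attack reaches error $(1+\delta)\epsilon$ with $O(m\log(1/\epsilon)/\delta^2)$ queries, which are distributed exactly like ordinary traffic. The bound does not involve the dimension of the inputs, the size of the model, or the defender's memory.

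We then construct defenses showing that each factor in this bound is needed in the worst case. The quantity that governs both bounds is $mH(\epsilon)$. In effect, once it has answered $m$ queries, this is all the useful information that a defender can still withhold. We also locate the exact point at which reverse engineering becomes possible at all. Our general attack takes exponential time, and we show that, in an average-case sense, one-way functions are exactly what prevents it from being made efficient.

Two earlier arguments come closest to ours. Hopkins et al. [7] run a learner on every labeling of an unlabeled sample and select among the results. If we adapt this by selecting the classifier that agrees best with the defender, the standard analysis gives error about $3\epsilon$ from order $m/\epsilon$ queries. Naor and Rothblum [12] show how to imitate a stateful process from a number of observations proportional to the length of its secret, and relate efficient imitation to one-way functions. Here the secret includes the training inputs and the coins, so its length is unbounded. Section 4 follows their approach once this obstacle is removed.

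Our new device is a chain of simulated defenders, each of which is asked to label the training inputs of its predecessor. The other ingredients are known. Simulated copies of a target are the shadow models of Shokri et al. [14]. Our weight updates come from prediction with expert advice [10, 1]. Improving a student where it disagrees with its teacher was used for halfspaces by Chen et al. [3].

## 2. REVERSE ENGINEERING WITHOUT A HYPOTHESIS CLASS

### 2.1 Defenders and Attacks

A *task* is a distribution $P$ over pairs $(x,y)\in X\times\{0,1\}$. The input space $X$ is arbitrary, labels may be noisy, and all rules are assumed measurable. We write $H(\epsilon)=-\epsilon\ln\epsilon-(1-\epsilon)\ln(1-\epsilon)$ and $H_2=H/\ln 2$. Throughout, $\epsilon\in(0,1/2]$ and $N$ is the attacker's query budget.

**Definition 2.1.** *A* defender *$D$ with training size $m$ receives a training set $S\sim P^m$ and an independent secret random string $r$. It answers queries one at a time, its $t$-th answer being $z_t=D(S,r;x_1,\dots,x_t)\in\{0,1\}$. Its error is*

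$$e_D(P)=\max_{t\le N}\Pr[z_t\ne y_t],$$

*where the pairs $(x_t,y_t)$ form a* random stream*, that is, they are fresh independent draws from $P$. The defender is* stateless *if it builds a (possibly randomized) classifier from $S$ and applies it independently to each query.*

The randomized schemes of [16] are stateless. The definition also covers defenders that change over time, cache their answers, or react to suspicious queries.

**Definition 2.2.** *An* attack *knows $\epsilon$ and can simulate $D$ on training sets and coins of its own, but does not know $S$, $r$, or $P$. It may draw unlabeled inputs from $P$ and submit at most $N$ queries to the real defender. It then outputs a possibly randomized classifier $h$, which makes no further queries. Its error is $e_A(P)=\Pr[h(x)\ne y]$, taken over a fresh $(x,y)\sim P$ and all other randomness. The attack is* passive *if its queries are the successive inputs of a random stream.*

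Some knowledge of $D$ is indispensable. Without it, the defender's code could contain an arbitrary target function on an arbitrarily large domain.

An attacker may want to predict the defender's answers rather than the truth, a goal known as fidelity [9]. For a stateless defender, we follow [16] and write $\Sigma_A(P)=\Pr[h(x)\ne z]$, where $z$ is the real defender's answer to $x$. Let $f_P(x)$ be the probability, over $S$ and $r$, that this answer is 1, and put

$$\Sigma^*(P)=\mathbb E_x\min\{f_P(x),1-f_P(x)\}.$$

This is the least disagreement achievable, without queries, by someone who knows the task exactly. Since $y$ and $z$ are independent given $x$, we have $\Sigma^*(P)\le e_D(P)$.

**Theorem 2.1.** *Let $N=m+n$ with $n\ge1$, let $B\ge 1$ be an integer, and set*

$$\kappa=H(\epsilon)\left(\frac mn+\frac1B\right).\tag{1}$$

*For every defender with training size $m$, each guarantee below is achieved by a passive attack that draws $Bm+n$ unlabeled inputs in all. The guarantee holds on every task with $e_D(P)\le\epsilon$.*

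*(a) $e_A(P)\le e_D(P)+\sqrt{8\epsilon\kappa}+2\kappa$.*

*(b) $e_A(P)\le \dfrac{H_2(\epsilon)}{2}\left(\dfrac{N}{N-m}+\dfrac1B\right)$.*

*(c) If the defender is stateless, $\Sigma_A(P)\le\Sigma^*(P)+2\sqrt{\epsilon\kappa}+\kappa$.*

Proofs not given in the text appear in the appendix.

**Corollary 2.2.** *If $N\ge2m$, every defender with training size $m$ admits a passive attack, drawing at most $2N$ unlabeled inputs, such that*

$$e_A(P)\le e_D(P)+\sqrt{\frac{32\,\epsilon\, mH(\epsilon)}{N}}+\frac{8\,mH(\epsilon)}{N}$$

*whenever $e_D(P)\le\epsilon$. In particular, for $\delta\in(0,1]$, any $N\ge 64\,m\ln(e/\epsilon)/\delta^2$ gives $e_A(P)\le e_D(P)+\delta\epsilon$.*

### 2.2 The Rehearsal Attack

The attacker keeps a weight on each possible labeling of a list of $n$ inputs, and updates these weights as answers arrive. Starting from uniform weights would be useless, because it would cost $n$ bits to identify the truth. The attacker therefore prepares its weights by rehearsing against simulated defenders.

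For bit strings $v,z$ of common length $l$ that differ in $i$ places, let $\nu(v\mid z)=\epsilon^i(1-\epsilon)^{l-i}$. This is a probability distribution in $v$. If $v$ and $z$ are random and differ in each coordinate with probability at most $\epsilon$, then, as $\epsilon\le1/2$,

$$\mathbb E[-\ln\nu(v\mid z)]\le l\,H(\epsilon).\tag{2}$$

A *weighting* is a positive function on $\{0,1\}^n$ with total at most 1. An *update rule* is a function $L:(0,1)\times\{0,1\}^2\to\mathbb R$, bounded below by a positive constant, such that

$$u\,L(u,1,z)+(1-u)\,L(u,0,z)\le1\quad\text{for all }u,z.\tag{3}$$

The three parts of Theorem 2.1 use the same attack with different update rules.

The attacker draws unlabeled inputs $x_1,\dots,x_n$, blocks $W_0,\dots,W_{B-1}$ of $m$ unlabeled inputs each, and independent coin strings $r^0,\dots,r^{B-1}$. For $\sigma\in\{0,1\}^m$, let $D_j^\sigma$ be the simulated defender with coins $r^j$, trained on $W_j$ with labels $\sigma$. We define a weighting $w_j^\sigma$ for every $j$ and $\sigma$.

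To begin, $w_0^\sigma=\nu(\cdot\mid z^\sigma)$, where $z^\sigma$ lists the answers of $D_0^\sigma$ to $x_1,\dots,x_n$. For $j\ge1$, *pass $j$* against a freshly started defender runs as follows.

1. Submit the inputs in $W_{j-1}$, and let $\zeta\in\{0,1\}^m$ be the answers. Set
$$w=\sum_{\sigma'\in\{0,1\}^m}\nu(\sigma'\mid\zeta)\,w_{j-1}^{\sigma'}.$$
2. For $t=1,\dots,n$, let $u_t$ be the fraction of the current weight on labelings $v$ with $v_t=1$. Submit $x_t$, receive $z_t$, and multiply each $w(v)$ by $L(u_t,v_t,z_t)$.

By (3), $w$ remains a weighting. We let $w_j^\sigma$ be the final weighting of pass $j$ against $D_j^\sigma$. None of this involves the real defender.

To attack, choose $J\in\{1,\dots,B\}$ and $T\in\{1,\dots,n\}$ independently and uniformly. Submit $W_{J-1}$ and then $x_1,\dots,x_{T-1}$ to the real defender, and record the answers.

To classify a new input $x$, put $x$ in place of $x_T$ and compute the weightings $w_{J-1}^\sigma$ for this list. Then run pass $J$ on the recorded answers until $u_T$ is obtained, and call this value $u(x)$. The prediction is a function of $u(x)$, possibly randomized, that depends on the update rule.

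**Lemma 2.3.** *Suppose $e_D(P)\le\epsilon$. Let $c:X\times\{0,1\}\to\{0,1\}$ be such that, on a random stream, $\Pr[z_t\ne c(x_t,y_t)]\le\epsilon$ for all $t\le N$. Let $(x,y)\sim P$ be fresh, and let $z$ be the answer that the real defender would give if $x$ were the attacker's next query. Then*

$$\mathbb E\ln L\big(u(x),c(x,y),z\big)\le\kappa .$$

**Proof.** For the analysis, add a further block $W_B$ and string $r^B$. Attach to every input its unobserved label. Let $\sigma_j$ be the labels of $W_j$, let $y_t$ be the label of $x_t$, and let $\bar c=(c_1,\dots,c_n)$ with $c_t=c(x_t,y_t)$. Call pass $j$ against $D_j^{\sigma_j}$ the *true pass $j$*, and denote its variables by $\zeta_j$, $u_{j,t}$, and $z_{j,t}$.

The weightings $w_{j-1}^{\sigma}$ depend only on $x_1,\dots,x_n$ and on the blocks and strings with index below $j$. The training set and coins of $D_j^{\sigma_j}$ are independent of these and of the $y_t$, and are distributed as $(S,r)$. Hence $(u_{j,t},c_t,z_{j,t})$ has the distribution of $(u(x),c(x,y),z)$ given $J=j$ and $T=t$. It therefore suffices to bound the average of $\mathbb E\ln L(u_{j,t},c_t,z_{j,t})$ over $j$ and $t$.

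In the true pass $j$, keep only the term $\sigma'=\sigma_{j-1}$ of the initial sum. This gives

$$\ln w_j^{\sigma_j}(\bar c)\ \ge\ \ln w_{j-1}^{\sigma_{j-1}}(\bar c)+\ln\nu(\sigma_{j-1}\mid\zeta_j)+\sum_{t=1}^n\ln L(u_{j,t},c_t,z_{j,t}).$$

Summing over $j=1,\dots,B$ and using $w_B^{\sigma_B}(\bar c)\le1$, we obtain

$$\sum_{j,t}\ln L(u_{j,t},c_t,z_{j,t})\ \le\ -\ln\nu(\bar c\mid z^{\sigma_0})-\sum_{j=1}^B\ln\nu(\sigma_{j-1}\mid\zeta_j).$$

Each of $z^{\sigma_0},\zeta_1,\dots,\zeta_B$ lists the answers of a correctly trained defender to a random stream. By (2), the right side has expectation at most $nH(\epsilon)+BmH(\epsilon)$. Dividing by $Bn$ completes the proof. □

### 2.3 Discussion

The attacker never finds out which simulated defenders were correctly trained. The lemma only needs the weight of the truth to survive from one correct simulation to the next. Guessing the previous training labels would cost $m\ln2$ in log weight. Asking the next defender for them costs $mH(\epsilon)$. Since a weight cannot exceed 1, the truth cannot gain much more than this in an average pass, and the real defender is statistically just another correct simulation.

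Suppose the defender mixes, with probabilities $p_i$, classifiers $h_i$ that are determined by the task, as in [16], and let $\Delta_{ij}=\Pr[h_i(x)\ne h_j(x)]$. Then $\Sigma^*\le\min_i\sum_jp_j\Delta_{ij}$. Part (c) thus recovers the statistical content of their Theorem 2.2, with an explicit rate and with no hypothesis classes.

The defender may also use any amount of unlabeled training data. The attacker then draws such data for each simulation as part of $r^j$. The proof and the number of queries are unchanged.

## 3. OPTIMAL RANDOMIZED DEFENSE

### 3.1 A Matching Defense

One might expect the factor $\log(1/\epsilon)$ in Corollary 2.2 to be an artifact of the proof. In fact, a defender can force both terms of the bound.

**Theorem 3.1.** *There are constants $c_0,C_0>0$ with the following property. Let $N\ge2m$ and $m\epsilon\ge C_0\ln N$. There is a defender with training size $m$, and a finite family of noiseless tasks with a common input distribution, such that $e_D(P)\le\epsilon$ on the whole family and every attack has*

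$$e_A(P)\ge e_D(P)+c_0\left(\sqrt{\frac{\epsilon\, mH(\epsilon)}{N}}+\frac{mH(\epsilon)}{N}\right)$$

*on some task of the family. The defender's only state is a counter. Against passive attacks, a stateless defender suffices.*

The tasks have two kinds of input. *Key* inputs are labeled 1 with probability about $\epsilon$, and each positive example reveals about $\log_2(1/\epsilon)$ bits of a secret. Training therefore reveals a secret of about $mH(\epsilon)$ bits. The defender answers 0 on all key inputs, which costs little accuracy and leaks nothing. The secret determines the labels of the rare *payload* inputs. On these the defender randomizes, so that $N$ answers are not enough to decode the secret.

Define the *protection* available from $m$ examples as

$$G(m,N,\epsilon)=\sup_{D}\ \inf_{\text{attacks}}\ \sup_{P:\,e_D(P)\le\epsilon}\big(e_A(P)-e_D(P)\big).$$

Corollary 2.2 and Theorem 3.1 together determine it up to constants.

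**Corollary 3.2.** *If $N\ge2m$ and $m\epsilon\ge C_0\ln N$, then*

$$G(m,N,\epsilon)=\Theta\left(\sqrt{\frac{\epsilon\, mH(\epsilon)}{N}}+\frac{mH(\epsilon)}{N}\right).$$

*The same holds if attacks must be passive, whether or not defenders must be stateless.*

### 3.2 When Reverse Engineering Becomes Possible

If the attacker only needs to beat random guessing, we can determine the constant exactly.

**Theorem 3.3.** *Fix $\epsilon\in(0,1/2)$ and $\alpha>0$. Let $N=\lfloor\alpha m\rfloor$ and $\alpha^*=1/(1-H_2(\epsilon))$.*

*(a) If $\alpha>\alpha^*$, there is $\eta>0$ such that, for all large $m$, every defender admits a passive attack with $e_A(P)\le1/2-\eta$ whenever $e_D(P)\le\epsilon$. The attack draws $O(m)$ unlabeled inputs.*

*(b) If $\alpha<\alpha^*$, then for all large $m$ there is a stateless defender against which every attack has $e_A(P)\ge1/2-o(1)$ on some task with $e_D(P)\le\epsilon$.*

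### 3.3 Discussion

The number $1-H_2(\epsilon)$ is the capacity of a binary symmetric channel. Part (b) is essentially the strong converse to the channel coding theorem [17], applied to a defender who learns a parity and flips its answers independently. The main content is part (a): no other task, learning algorithm, or pattern of deliberate errors postpones the threshold.

In the models of [16], the best scheme is typically either deterministic or uniformly random. The defense behind Theorem 3.1 also mixes two classifiers, and the query budget moves it between these extremes. It uses the better classifier with probability $(1+s)/2$, where

$$s=\min\left\{1,\ \Theta\Big(\sqrt{m\log(1/\epsilon)/N}\Big)\right\}.$$

While $N$ is below a constant multiple of $m\log(1/\epsilon)$, it always uses the better one. For larger budgets it approaches a fair coin.

## 4. EFFICIENT ATTACKS

The rehearsal attack takes exponential time, whereas the principle in [16] concerns efficient algorithms. We now identify the assumption on which its efficient version depends.

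An *efficient environment* consists of three probabilistic polynomial-time algorithms, indexed by a security parameter $\ell$. The first draws the description of a task, the second draws examples from that task, and the third is a defender. The quantities $m$, $n$, and $B$ are polynomially bounded, efficiently computable functions of $\ell$, and $N=m+n$. The attacker knows the three algorithms but not the task drawn. In this section, all probabilities include the draw of the task. An attack is *efficient* if both it and its output classifier run in polynomial time.

**Theorem 4.1.** *(a) Suppose that one-way functions do not exist. Then every efficient environment with $e_D\le\epsilon$ admits an efficient passive attack such that, for infinitely many $\ell$,*

$$e_A\le e_D+\sqrt{2\epsilon\kappa}+2\kappa+1/\ell,$$

*where $\kappa$ is given by (1).*

*(b) Suppose that one-way functions exist. Then there is an efficient environment with a deterministic stateless defender and $e_D=O(1/\ell)$, in which every efficient attack, with any polynomial number of adaptive queries, has $e_A\ge1/2-o(1)$.*

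Part (b) is a standard use of pseudorandom functions; see [4] for other cryptographic defenses. In part (a), the number of queries depends on $m$ and $\epsilon$ but not on the length of the task description, the inputs, or the coins. Any efficient defense that keeps efficient attackers above this bound for all large $\ell$ therefore implies the existence of a one-way function.

## 5. CONCLUSION

For an attacker who knows the defender's procedure and has unlabeled data and unlimited computation, the worst-case cost of reverse engineering is set by two numbers: the defender's training size and its error. About $m/(1-H_2(\epsilon))$ queries are needed to gain a constant advantage, and order $m\log(1/\epsilon)/\delta^2$ to come within $\delta\epsilon$ of the defender (in the range of Corollary 3.2).

Our lower bounds use specially built tasks, and natural tasks may allow much less protection. Two questions remain open: the leading constant in Corollary 3.2, and the protection available to a stateless defender against adaptively chosen queries.

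## 6. REFERENCES

[1] N. Cesa-Bianchi, Y. Freund, D. Haussler, D. Helmbold, R. Schapire, and M. Warmuth. How to use expert advice. *Journal of the ACM*, 44(3):427–485, 1997.

[2] V. Chandrasekaran, K. Chaudhuri, I. Giacomelli, S. Jha, and S. Yan. Exploring connections between active learning and model extraction. In *USENIX Security Symposium*, 2020.

[3] S. Chen, F. Koehler, A. Moitra, and M. Yau. Classification under misspecification: Halfspaces, generalized linear models, and connections to evolvability. arXiv:2006.04787, 2020.

[4] B. Ghazi, P. Manurangsi, and T. Steinke. Is preventing model distillation possible? A theoretical perspective. arXiv:2612.45912. To appear at *ICLR*, 2027.

[5] O. Goldreich, S. Goldwasser, and S. Micali. How to construct random functions. *Journal of the ACM*, 33(4):792–807, 1986.

[6] J. Håstad, R. Impagliazzo, L. Levin, and M. Luby. A pseudorandom generator from any one-way function. *SIAM Journal on Computing*, 28(4):1364–1396, 1999.

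[7] M. Hopkins, D. Kane, S. Lovett, and G. Mahajan. Realizable learning is all you need. *TheoretiCS*, 2024. arXiv:2111.04746.

[8] R. Impagliazzo and M. Luby. One-way functions are essential for complexity based cryptography. In *IEEE Symposium on Foundations of Computer Science*, pages 230–235, 1989.

[9] M. Jagielski, N. Carlini, D. Berthelot, A. Kurakin, and N. Papernot. High accuracy and high fidelity extraction of neural networks. In *USENIX Security Symposium*, 2020.

[10] N. Littlestone and M. Warmuth. The weighted majority algorithm. *Information and Computation*, 108(2):212–261, 1994.

[11] D. Lowd and C. Meek. Adversarial learning. In *ACM SIGKDD*, pages 641–647, 2005.

[12] M. Naor and G. Rothblum. Learning to impersonate. In *International Conference on Machine Learning*, 2006.

[13] B. Nelson, B. Rubinstein, L. Huang, A. Joseph, S. Lee, S. Rao, and J. D. Tygar. Query strategies for evading convex-inducing classifiers. *Journal of Machine Learning Research*, 13:1293–1332, 2012.

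[14] R. Shokri, M. Stronati, C. Song, and V. Shmatikov. Membership inference attacks against machine learning models. In *IEEE Symposium on Security and Privacy*, 2017.

[15] F. Tramèr, F. Zhang, A. Juels, M. Reiter, and T. Ristenpart. Stealing machine learning models via prediction APIs. In *USENIX Security Symposium*, 2016.

[16] Y. Vorobeychik and B. Li. Optimal randomized classification in adversarial settings. In *International Conference on Autonomous Agents and Multiagent Systems*, 2014.

[17] J. Wolfowitz. The coding of messages subject to chance errors. *Illinois Journal of Mathematics*, 1:591–606, 1957.

# APPENDIX

## A. PROOF OF THEOREM 2.1

Let $(x,y,z)$ be as in Lemma 2.3, and write $u=u(x)$. The real defender's queries, followed by $x$, are the inputs of a random stream of length at most $N$. Hence $\Pr[z\ne y]\le e_D(P)\le\epsilon$.

In parts (a) and (c) we take $\lambda=\mu/(1+\mu)$ for some $\mu>0$, and use

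$$\ln(1+\lambda)\ge\frac{\lambda}{1+\lambda},\qquad -\ln(1-\lambda)\le\frac{\lambda}{1-\lambda}.$$

**(a)** Predict $\hat y(u)=\mathbf 1[u>1/2]$, and let

$$L(u,v,z)=1+\lambda\big(\mathbf 1[\hat y(u)\ne v]-\mathbf 1[z\ne v]\big).$$

Condition (3) holds because $\hat y(u)$ is a best guess for a bit that equals 1 with probability $u$.

Let $a$ be the probability that the attacker is wrong and $z$ is right, and $b$ the probability of the reverse. Lemma 2.3 with $c(x,y)=y$ gives $a\ln(1+\lambda)+b\ln(1-\lambda)\le\kappa$. Therefore

$$a\le\Big(1+\frac1\lambda\Big)\kappa+\frac{1+\lambda}{1-\lambda}\,b=\Big(2+\frac1\mu\Big)\kappa+(1+2\mu)b .$$

Since $b\le\epsilon$,

$$e_A(P)-\Pr[z\ne y]=a-b\le2\kappa+\kappa/\mu+2\mu\epsilon.$$

Take $\mu=\sqrt{\kappa/(2\epsilon)}$.

**(b)** Write $u^{(1)}=u$ and $u^{(0)}=1-u$. Let $L(u,v,z)=\nu(v\mid z)/u^{(v)}$. This is at least $\epsilon$ and satisfies (3) with equality. Lemma 2.3 with $c(x,y)=y$, together with (2), gives

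$$\mathbb E[-\ln u^{(y)}]\le H(\epsilon)+\kappa.$$

Predict 1 with probability $\min\{1,-\frac12\log_2(1-u)\}$. The conditional probability of an error is at most $-\frac12\log_2u^{(y)}$. This is immediate for $y=0$, and for $y=1$ it follows from $u(1-u)\le1/4$. Thus $e_A(P)\le(H(\epsilon)+\kappa)/(2\ln2)$, which is the stated bound.

**(c)** Predict 1 with probability $u$, so that $\Sigma_A(P)=\mathbb E|u-z|$. Let

$$L(u,v,z)=\frac{(1-\lambda)^{\mathbf 1[v\ne z]}}{1-\lambda|u-z|}.$$

This satisfies (3) with equality, and

$$\ln L(u,v,z)\ge\lambda|u-z|-\frac{\lambda}{1-\lambda}\mathbf 1[v\ne z].$$

Take $c(x,y)=\mathbf 1[f_P(x)>1/2]$. In every round the defender disagrees with $c$ with probability $\Sigma^*(P)\le\epsilon$, so Lemma 2.3 applies. (The attack does not need to know $c$.) Dividing its conclusion by $\lambda$ gives

$$\Sigma_A(P)\le(1+\mu)\Sigma^*(P)+(1+1/\mu)\kappa.$$

Take $\mu=\sqrt{\kappa/\epsilon}$. □

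## B. PROOF OF COROLLARY 2.2

Apply Theorem 2.1(a) with $B=\lceil n/m\rceil$. Then $Bm+n\le2N$, and $\kappa\le2mH(\epsilon)/n\le4mH(\epsilon)/N$. For the last claim, $H(\epsilon)\le\epsilon\ln(e/\epsilon)$ gives $\kappa\le\epsilon\delta^2/16$. The excess error is then at most $\epsilon\delta/\sqrt2+\epsilon\delta^2/8\le\epsilon\delta$. □

## C. PROOF OF THEOREM 3.1

We first bound what noisy answers reveal about a parity.

**Lemma C.1.** *Let $\theta$ be uniform in $\mathbb F_2^k$ and let $s\in[0,1]$. An algorithm makes at most $q$ adaptive queries $a\in\mathbb F_2^k$. Independently for each query, the answer is $\langle a,\theta\rangle$ with probability $(1+s)/2$ and the opposite bit otherwise. The algorithm outputs a function $g:\mathbb F_2^k\to[-1,1]$. Put*

$$\hat g(\theta)=\mathbb E_a\big[g(a)(-1)^{\langle a,\theta\rangle}\big],$$

*with $a$ uniform. Let $\Lambda$ be a product of $q$ independent factors, each equal to $1\pm s$ with probability $(1\pm s)/2$. Then for every $R>0$,*

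$$\mathbb E|\hat g(\theta)|\le\Pr[\Lambda>R]+\sqrt{R\,2^{-k}}.$$

*In particular, if $qs^2\le k/6$, then $\mathbb E|\hat g(\theta)|\le2^{1-k/4}$.*

**Proof.** Fix the algorithm's coins and pad it to exactly $q$ queries. Let $\mathbb E_0$ refer to the experiment in which the answers are fair coins independent of $\theta$. The likelihood ratio of the real experiment to this one has a factor $1+s$ for each correct answer and $1-s$ for each wrong one. In the real experiment it is distributed as $\Lambda$, and we denote it so.

In the fair-coin experiment $g$ is independent of $\theta$, so Parseval's identity gives $\mathbb E_0\,\hat g(\theta)^2\le2^{-k}$. Also $\mathbb E_0[\Lambda^2\mathbf 1_{\Lambda\le R}]\le R\,\mathbb E_0\Lambda=R$. By Cauchy–Schwarz,

$$\mathbb E|\hat g(\theta)|\le\Pr[\Lambda>R]+\mathbb E_0\big[\Lambda\mathbf 1_{\Lambda\le R}\,|\hat g(\theta)|\big]\le\Pr[\Lambda>R]+\sqrt{R\,2^{-k}}.$$

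If $qs^2\le k/6$, then $\mathbb E\Lambda=(1+s^2)^q\le e^{k/6}\le2^{k/4}$. Take $R=2^{k/2}$ and apply Markov's inequality. □

**Parameters.** Set

$$b=\lceil\log_2(4/\epsilon)\rceil,\qquad p=2^{-b},\qquad d=\lfloor m\epsilon/64\rfloor,\qquad k=bd,$$

$$\rho=\max\Big\{\frac\epsilon2,\frac{k}{12N}\Big\},\qquad s=\sqrt{\frac{k}{12\rho N}},\qquad q=\lfloor2\rho N\rfloor .$$

Then $\epsilon/8<p\le\epsilon/4$, and for $C_0$ large enough,

$$\max\{12,\ mH(\epsilon)/128\}\le k\le m/32.$$

It follows that $\rho\le1/4$, $s\le1$, and $qs^2\le k/6$. Either $s=1$ or $\rho=\epsilon/2$. Finally,

$$\rho s=\max\left\{\sqrt{\frac{\epsilon k}{24N}},\ \frac{k}{12N}\right\}\ge\frac1N.\tag{4}$$

**Tasks.** There is one task $P_\theta$ for each $\theta\in\mathbb F_2^k$.

- With probability $1-\rho$, the input is a key input. This is a uniform pair $(M,v)\in\mathbb F_2^{b\times k}\times\mathbb F_2^b$, with label $\mathbf 1[M\theta=v]$.
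- With probability $\rho$, it is a payload input. This is a uniform $a\in\mathbb F_2^k$, with label $\langle a,\theta\rangle$.

The input distribution does not depend on $\theta$.

**Defender.** The defender collects the equations $M\theta=v$ from the positive key examples in $S$. Training *succeeds* if these have rank $k$, in which case the defender knows $\theta$.

It answers 0 on every key input. If training succeeds, it answers each of the first $q$ payload queries correctly with probability $(1+s)/2$, independently. All other payload queries receive fair coins. The stateless version omits the limit $q$.

**The defender's error.** The number of positive key examples is binomial with mean at least $m\epsilon/16$. By a Chernoff bound, it is at least $m\epsilon/32\ge 2d$ except with probability $e^{-m\epsilon/128}$. Given that a key example is positive, its matrix is uniform. Moreover, $2k$ uniform rows fail to span $\mathbb F_2^k$ with probability at most $2^{-k}$. Training therefore fails with a probability

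$$\phi\le e^{-m\epsilon/128}+2^{-k}$$

that does not depend on $\theta$.

Let $\psi$ be the probability that a random stream of length $N$ contains at least $q$ payload inputs. Since $\rho N\ge m\epsilon\ge2$, we have $q\ge\frac32\rho N$, and so $\psi\le e^{-m\epsilon/12}$. Put $\gamma=2^{1-k/4}$. For $C_0$ large enough, the assumption $m\epsilon\ge C_0\ln N$ and (4) give

$$\phi,\ \psi,\ \gamma\ \le\ \frac1{20N}\ \le\ \frac{\rho s}{20}.\tag{5}$$

For every $\theta$, both versions of the defender satisfy

$$e_D(P_\theta)\le(1-\rho)p+\frac{\rho(1-s)}2+\frac{\phi+\psi}2.\tag{6}$$

The first two terms are each at most $\epsilon/4$. The third is at most $1/(20N)\le\epsilon/2$. Hence $e_D(P_\theta)\le\epsilon$.

**The attacker's error.** Let $\theta$ be uniform, and consider the defender with the counter. Condition on whether training succeeds, which is independent of $\theta$. The attacker could generate by itself the unlabeled inputs, the answers to key queries, and the answers to payload queries after the first $q$. Lemma C.1 therefore applies, with $s$ replaced by 0 if training fails. Every function $g:\mathbb F_2^k\to[-1,1]$ computed from the attacker's view thus has $\mathbb E|\hat g(\theta)|\le\gamma$.

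Let $\pi(x)$ be the probability that the output classifier predicts 1 on $x$. Taking $g(a)=1-2\pi(a)$ shows that its error on payload inputs is at least $(1-\gamma)/2$.

On key inputs, the label has the expansion

$$y=p\sum_{\xi\in\mathbb F_2^b}(-1)^{\langle\xi,v\rangle}(-1)^{\langle M^\top\xi,\theta\rangle}.$$

For $\xi\ne0$ the vector $M^\top\xi$ is uniform. Define

$$g_\xi(a)=\mathbb E_{M,v}\big[\pi(M,v)(-1)^{\langle\xi,v\rangle}\ \big|\ M^\top\xi=a\big]\in[-1,1].$$

With expectations over a key input and all other randomness,

$$\mathbb E[\pi y]=p\,\mathbb E\pi+p\sum_{\xi\ne0}\mathbb E\,\hat g_\xi(\theta)\le p\,\mathbb E\pi+\gamma .$$

The error on key inputs is therefore

$$p+\mathbb E\pi-2\,\mathbb E[\pi y]\ge p+(1-2p)\,\mathbb E\pi-2\gamma\ge p-2\gamma.$$

Combining the two kinds of input,

$$\mathbb E_\theta\, e_A(P_\theta)\ge(1-\rho)p+\rho/2-2\gamma.\tag{7}$$

Against a passive attack, the two versions of the defender can be coupled to give identical answers except with probability $\psi$. So (7) holds for the stateless version with a further loss of $\psi$.

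In either case, (5), (6), and (7) show that some $\theta$ has

$$e_A(P_\theta)-e_D(P_\theta)\ \ge\ \frac{\rho s}2-\frac{\phi+\psi}2-2\gamma-\psi\ \ge\ \frac{\rho s}4 .$$

The theorem follows from (4) and $k\ge mH(\epsilon)/128$. □

## D. PROOF OF THEOREM 3.3

**(a)** The condition $\alpha>\alpha^*$ implies $\alpha>1$ and $H_2(\epsilon)\,\alpha/(\alpha-1)<1$. Apply Theorem 2.1(b) with a sufficiently large constant $B$.

**(b)** Choose $\epsilon'\in(0,\epsilon)$ and $\beta$ such that $\alpha(1-H_2(\epsilon'))<\beta<1$. Let $k=m-\lceil\sqrt m\rceil$. In task $P_\theta$, the input $a$ is uniform in $\mathbb F_2^k$ and its label is $\langle a,\theta\rangle$.

If the training inputs span $\mathbb F_2^k$, the defender solves for $\theta$ and flips each correct answer independently with probability $\epsilon'$. Otherwise it answers with fair coins. The latter event is independent of $\theta$ and has probability at most $2^{k-m}=o(1)$. Thus $e_D(P_\theta)\le\epsilon$ for large $m$.

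Condition on the training inputs spanning, and apply Lemma C.1 with $q=N$, $s=1-2\epsilon'$, and $R=2^{\beta m}$. Here $\log_2\Lambda$ is a sum of $N$ independent, identically distributed bounded terms with mean $1-H_2(\epsilon')$. By the law of large numbers, $\Pr[\Lambda>R]\to0$. Also $R\,2^{-k}\to0$. Taking $g=1-2\pi$ as in Appendix C, every attack has $\mathbb E_\theta\,e_A(P_\theta)\ge1/2-o(1)$. □

## E. PROOF OF THEOREM 4.1

**(a)** We use the following theorem of Impagliazzo and Luby [8]. Suppose one-way functions do not exist, and let $(F_\ell)$ be a polynomial-time computable family of functions on strings of polynomial length. For every polynomial $Q$, there is a probabilistic polynomial-time algorithm $\mathrm{Inv}$ such that, for infinitely many $\ell$ and uniform $\omega$, the pairs

$$\big(\omega,F_\ell(\omega)\big)\quad\text{and}\quad\big(\mathrm{Inv}(1^\ell,F_\ell(\omega)),F_\ell(\omega)\big)$$

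are within statistical distance $1/Q(\ell)$.

We first prove an entropy version of Lemma 2.3. Draw a task, and from it draw labeled blocks $(W_j,\sigma_j)$ for $0\le j\le B$ and inputs $\bar x=(x_1,\dots,x_n)$ with labels $Y=(y_1,\dots,y_n)$. For $j\ge1$, submit $W_{j-1}$ and then $\bar x$ to $D_j^{\sigma_j}$, obtaining answers $\zeta_j$ and $z_{j,1},\dots,z_{j,n}$. Writing $\mathrm{Ent}$ for Shannon entropy in nats, define

$$V_{j,t}=(\bar x,W_0,\dots,W_{j-1},\zeta_j,z_{j,1},\dots,z_{j,t}),\qquad \Phi_j=\mathrm{Ent}(Y\mid\bar x,W_0,\dots,W_j,\sigma_j).$$

A bit that can be predicted with error at most $\epsilon$ has conditional entropy at most $H(\epsilon)$, by Fano's inequality. Applying this to the answers of $D_0^{\sigma_0}$ on $\bar x$ gives $\Phi_0\le nH(\epsilon)$. Applying it to $\zeta_j$ gives

$$\mathrm{Ent}(Y\mid V_{j,0})\le\mathrm{Ent}(\sigma_{j-1}\mid\zeta_j)+\Phi_{j-1}\le mH(\epsilon)+\Phi_{j-1}.$$

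On the other hand, $V_{j,n}$ is a function of $\bar x,W_0,\dots,W_j,\sigma_j$ and the independent string $r^j$. Hence $\mathrm{Ent}(Y\mid V_{j,n})\ge\Phi_j$. By the chain rule for mutual information,

$$\sum_{t=1}^n I(y_t;z_{j,t}\mid V_{j,t-1})\le\sum_{t=1}^n I(Y;z_{j,t}\mid V_{j,t-1})\le mH(\epsilon)+\Phi_{j-1}-\Phi_j .$$

Choose $J$ and $T$ uniformly, and put $V=(J,T,V_{J,T-1})$, $y=y_T$, and $z=z_{J,T}$. Summing over $j$ and dividing by $Bn$ gives $I(y;z\mid V)\le\kappa$.

Let $\hat z$ be a fresh sample from the conditional distribution of $z$ given $V$. Let $e_0=\Pr[z\ne y]\le e_D$ and $e_1=\Pr[\hat z\ne y]$. The relative entropy of $(V,y,z)$ with respect to $(V,y,\hat z)$ is $I(y;z\mid V)$. By data processing, the binary relative entropy satisfies $\mathrm{kl}(e_0\|e_1)\le\kappa$. For $e_1>e_0$ we have $\mathrm{kl}(e_0\|e_1)\ge(e_1-e_0)^2/(2e_1)$. Solving this quadratic inequality yields

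$$e_1\le e_0+\sqrt{2e_0\kappa}+2\kappa\le e_D+\sqrt{2\epsilon\kappa}+2\kappa.$$

It remains to sample $\hat z$ efficiently. The attacker makes the same queries as in Section 2.2. Given a test input $x$, it sets $x_T=x$ and assembles $V$. Together with the test label, this has the distribution of $(V,y)$ above.

Let $F_\ell$ map all the coins of the experiment above to $V$. This map is computable in polynomial time, with exponentially small rounding error in sampling $J$ and $T$. The classifier applies $\mathrm{Inv}$ to $V$, reruns the experiment on the resulting coins, and outputs the value of $z$ in that run.

Take $Q(\ell)=2\ell$. For infinitely many $\ell$, the pair consisting of $V$ and this output is within distance $1/\ell$ of $(V,\hat z)$. In both cases the prediction is independent of $y$ given $V$. Hence $e_A\le e_1+1/\ell$.

**(b)** If one-way functions exist, there is a pseudorandom function family $f_\theta:\{0,1\}^\ell\to\{0,1\}$ with keys $\theta\in\{0,1\}^\ell$ [5, 6]. Draw $\theta$ uniformly. With probability $1/\ell$, an input is a uniform index $i\le\ell$, labeled $\theta_i$. Otherwise it is a uniform $a\in\{0,1\}^\ell$, labeled $f_\theta(a)$.

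With $m=\ell^3$ examples, the defender sees every bit of $\theta$ except with probability $\ell e^{-\ell}$, and this event is independent of $\theta$. It then answers 0 on indices and $f_\theta(a)$ on other inputs. If a bit is missing, it always answers 0. Its error is at most $1/\ell+\ell e^{-\ell}$.

An efficient attack can be simulated with oracle access to $f_\theta$ alone. A fresh uniform $a$ was queried with only negligible probability. By pseudorandomness, the output classifier predicts $f_\theta(a)$ with negligible advantage. Hence $e_A\ge(1-1/\ell)(1/2-o(1))=1/2-o(1)$. □
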